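# THE HÖLDER EXPONENT 1/2 AS A THRESHOLD FOR THE CURSE OF DIMENSIONALITY IN NEURAL NETWORK APPROXIMATION OF SEMILINEAR HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $u_t=\Delta u+f(u)$ in $\mathbb R^d$ with bounded continuous initial data, where $f$ obeys a one-sided growth bound, is locally $\alpha$-Hölder, and is Lipschitz near its zeros. For $\alpha>1/2$ we prove that the mild solution is unique and stable, with constants independent of $d$. A Monte Carlo method computes its values at a cost linear in $d$ and polynomial in the inverse accuracy. Deep neural networks approximate it in $L^2$ without the curse of dimensionality, provided uniformly bounded networks do so for the initial datum. For every $\alpha<1/2$ we give an $f$ in the same class for which the complexity exponent of tanh networks grows at least linearly in $d$.

**2020 Mathematics Subject Classification.** 35K58, 35A02, 65C05, 68T07.

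**Key words and phrases.** Semilinear heat equation, Hölder nonlinearity, mild solutions, deep neural networks, curse of dimensionality.

## 1 Introduction

The main reason for using neural networks to solve PDEs, as in the Deep Galerkin Method [17], is high dimension. For semilinear heat equations with Lipschitz $f$, multilevel Picard approximations [8] and deep networks [1, 7, 16] reach accuracy $\varepsilon$ at a cost polynomial in $d$ and $1/\varepsilon$. The Monte Carlo result extends to locally Lipschitz coercive $f$ [3]. These proofs rest on a Lipschitz bound for $f$ on the range of the solution.

Kapustyan, Korol, Nesterenko and Skrynyk [11] considered merely continuous $f$ in a bounded domain. They showed that networks can make the residual arbitrarily small, and obtained convergence to the solution for locally Lipschitz $f$ under a priori bounds. Their results do not estimate the size of the network. This raises the question whether networks keep their advantage in high dimension when $f$ is not locally Lipschitz.

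We answer this question for the Cauchy problem with bounded data and Hölder functions $f$ that are Lipschitz near their zeros. The answer is positive for Hölder exponents above $1/2$ and, in general, negative below $1/2$. The positive result needs no monotonicity and covers nowhere differentiable $f$. Its source is the equation itself: where $f(u)\ne0$, the solution cannot be flat, so the oscillations of $f$ average out along Brownian paths. We show that this effect is uniform in $d$. For Lipschitz $f$, the results of [8] give a much better exponent and allow unbounded data.

## 2 Statement of the problem

We study the Cauchy problem

$$\frac{\partial u}{\partial t}=\Delta u+f(u)\quad\text{in }(0,1]\times\mathbb R^d,\qquad u|_{t=0}=u_0\in C_b(\mathbb R^d),\quad \|u_0\|_\infty\le r. \tag{2.1}$$

Any finite time interval reduces to $(0,1]$ by scaling. We assume that, for some $C_0\ge0$ and $\alpha\in(0,1)$,

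$$f(s)s\le C_0(1+s^2),\qquad s\in\mathbb R, \tag{2.2}$$

$$f\in C^\alpha_{\rm loc}(\mathbb R),\ \text{ and $f$ is Lipschitz in a neighbourhood of each of its zeros.} \tag{2.3}$$

Some condition at the zeros is needed even for uniqueness [6, 13]. Every bounded positive Hölder function satisfies (2.2) and (2.3). So does $(s-s^3)a(s)$, where $a$ is a positive Hölder function equal to $1$ near $0$ and $\pm1$.

Let $P_t=e^{t\Delta}$ and $\mathcal GH(t)=\int_0^tP_sH(t-s)\,ds$. A *mild solution* is a bounded continuous function satisfying

$$u=P_tu_0+\mathcal Gf(u).$$

Let $\sigma\in C^2(\mathbb R)$ be a non-affine activation function. The class $W^N$ of feedforward networks with $N$ hidden units and arbitrary depth consists of the functions

$$v=L_{N+1}(t,x,y_1,\dots,y_N),\qquad y_i=\sigma\big(L_i(t,x,y_1,\dots,y_{i-1})\big),$$

where the $L_i$ are affine. Such a network has at most $(N+d+2)^2$ parameters.

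The positive results rest on two tools:

- a bound, independent of $d$, for averages of $f'(u)$ along Brownian paths (Theorems 3.2 and 3.3);
- a Newton iteration which converges superlinearly even though $f'$ need not exist (Lemma 3.6).

We prove the following statements under (2.2) and (2.3). Here $A$ is an absolute constant and $C$ depends only on $f,\alpha,r$.

1. If $\alpha>1/2$, problem (2.1) is well posed, uniformly in $d$ (Theorem 3.5).
2. If $\alpha>1/2$, the value $u(t,x)$ can be computed with root mean square error $\varepsilon$ in $Cd\,\varepsilon^{-A/(2\alpha-1)}$ operations (Theorem 3.7).
3. If $\alpha>1/2$ and $u_0$ is a network with $N_0$ units, then $C(N_0+\log 2d)\,\varepsilon^{-A/(2\alpha-1)}$ units approximate $u$ within $\varepsilon$ in $L^2([0,1]^{1+d})$. Theorem 3.8 also covers general data and other measures.
4. For each $\alpha<1/2$ there is an $f$ for which tanh networks may need $\varepsilon^{-b(d-1)}$ units as $\varepsilon\to0$, with $b=b(\alpha)>0$, although the datum is much closer than $\varepsilon$ to a fixed function of one variable (Theorem 3.9).

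## 3 Main results

Conditions (2.2) and (2.3) hold throughout. Until Theorem 3.9 we assume $\alpha>1/2$ and fix

$$\tfrac12<\gamma<\beta<\beta'<\alpha,\qquad \beta=\tfrac{2\alpha+1}{4}.$$

Constants, including those implicit in $\lesssim$, do not depend on $d$ or $u_0$.

By Schauder theory, mild solutions are classical for $t>0$, with $u_t,\nabla u,D^2u$ bounded away from $t=0$. We use this only qualitatively. The maximum principle gives $|u|\le r_1:=e^{C_0}(1+r^2)^{1/2}$; see [3, Theorem 2.3]. We redefine $f$ to be constant on $(-\infty,-r_1]$ and on $[r_1,\infty)$. Since $r_1\ge1$, this preserves (2.2) with the same $C_0$. It also preserves (2.3) and the set of mild solutions.

The points near which $f$ is not Lipschitz now form a compact subset of $\{f\neq0\}$. Using a smooth cutoff, we write

$$f=\ell+g,$$

where $\ell$ is $L$-Lipschitz and constant near $\pm\infty$, and $g\in C^\alpha$ has compact support in $\{f\ne0\}$. Let $K_j$ be the closed $j\rho$-neighbourhood of $\operatorname{supp}g$, and choose $\rho,c\in(0,1]$ so that $|f|\ge2c$ on $K_3$.

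We write $\varphi_h$ for the standard mollification of $\varphi$ with radius $h$. In statements 3.1–3.4, $u$ is any mild solution of (2.1), or of the same problem with $f_h$ in place of $f$, where $h\le\rho$ is so small that $|f_h|\ge c$ on $K_3$. All estimates are uniform over these choices. Since $|\nabla P_tv|\le t^{-1/2}\|v\|_\infty$,

$$|u|\lesssim1,\qquad|\nabla u(t,x)|\lesssim t^{-1/2}. \tag{3.1}$$

Given $z=(t,x)$, put $X_s=x+\sqrt2B_s$ and $Z_s=(t-s,X_s)$, where $B$ is a Brownian motion.

We begin with some facts from Gaussian analysis; see [9] for background. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^d$. The operator $\mathcal N=-\Delta+\xi\cdot\nabla$ equals $n$ on the $n$th Hermite space, which consists of polynomials of degree $n$. Put

$$\|v\|_a^2=\mathbb E\,|(1+\mathcal N)^{a/2}v(\xi)|^2.$$

For $0<\theta<1$, Mehler's formula reads $\theta^{\mathcal N/2}v(\xi)=\mathbb E_{\xi'}v(\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi')$. The spectral theorem gives

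$$\|\theta^{\mathcal N/2}v\|_b\lesssim(1-\theta)^{-(b-a)/2}\|v\|_a,\qquad 0\le a\le b\le3. \tag{3.2}$$

As in Kane's work on polynomial threshold functions [10], we restrict functions to random ellipses:

$$v^\circ(\theta)=v(\xi\cos\theta+\xi'\sin\theta),\qquad\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z.$$

This process is stationary, and $\mathbb E\,v^\circ(0)v^\circ(\theta)=\sum_n\|v_n\|_0^2\cos^n\theta$, where $v_n$ are the Hermite components of $v$. If $S_n$ is a sum of $n$ independent random signs, then $\cos^n\theta=\mathbb Ee^{iS_n\theta}$. Khintchine's inequality gives $\mathbb E(1+S_n^2)^a\asymp(1+n)^a$. Hence

$$\mathbb E\|v^\circ\|^2_{H^a(\mathbb T)}\asymp\|v\|_a^2,\qquad0\le a\le3. \tag{3.3}$$

Also, $\mathbb E|v^\circ(\theta)-v^\circ(\theta')|^2\le|\theta-\theta'|^2\|v\|_1^2$. By Jensen's inequality, the Gagliardo formula for the $H^{\beta'}$ norm and $\beta'<\alpha$, we obtain

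$$\|f(v)\|_{\beta'}\lesssim1+\|v\|_1^\alpha. \tag{3.4}$$

In the next two statements, constants also depend on an integer $m\ge2$, which will later be fixed in terms of $\beta$ and $\gamma$. A dot denotes $\partial_s$.

**Lemma 3.1.** *Suppose that*

$$0<\tau\le t/16,\qquad(\tau/t)^{m/2}\le\tau. \tag{3.5}$$

*Put $U(s,\xi)=\tau^{-1}u(t-\tau s,x+\sqrt{2\tau s}\,\xi)$. Then $U=p+R$, where $p=\sum_{n=0}^ms^{n/2}p_n(\xi)$, each $p_n$ is a polynomial of degree at most $n$, and for $s,s'\in[1,2]$,*

$$\|R(s)\|_{2+\beta}+\|\dot R(s)\|_\beta\lesssim1,\qquad\|\dot R(s)-\dot R(s')\|_0\lesssim|s-s'|^{1/2}. \tag{3.6}$$

*Proof.* Put $F=f(\tau U)$. The equation and Mehler's formula give, for $0<s<s_1\le t/\tau$,

$$\dot U=\frac{\mathcal NU}{2s}-F,\qquad U(s)=\Big(\frac s{s_1}\Big)^{\mathcal N/2}U(s_1)+\int_s^{s_1}\Big(\frac s{s'}\Big)^{\mathcal N/2}F(s')\,ds'. \tag{3.7}$$

By (3.1), $\|\tau U(s)\|_1\lesssim1$ for $s\le8$. Thus $\|F(s)\|_{\beta'}\lesssim1$ there, by (3.4).

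Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$. Taking $s_1=t/\tau$ in (3.7) and using (3.5), we get

$$\|(1-\Pi)U(8)\|_0\lesssim\tau^{-1}(8\tau/t)^{(m+1)/2}+\int_8^\infty(8/s')^{(m+1)/2}ds'\lesssim1.$$

Define $p(s)=(s/8)^{\mathcal N/2}\Pi U(8)$. Then

$$R(s)=(s/8)^{\mathcal N/2}(1-\Pi)U(8)+\int_s^8(s/s')^{\mathcal N/2}F(s')\,ds'.$$

Since $2+\beta-\beta'<2$, estimate (3.2) yields $\|R(s)\|_{2+\beta}\lesssim1$ on $[1,4]$. The identity $\dot R=\mathcal NR/(2s)-F$ then gives $\|\dot R(s)\|_\beta\lesssim1$.

As $\|\tau\dot p\|_0\lesssim1$, we have $\|\tau\dot U\|_0\lesssim1$. Therefore $\|F(s)-F(s')\|_0\lesssim|s-s'|^\alpha$ on $[1,4]$. Interpolation with the bound in $\|\cdot\|_{\beta'}$ gives $\|F(s)-F(s')\|_a\lesssim|s-s'|^{1/2}$ for some $a>0$. For $s\in[1,2]$, write

$$R(s)=(s/4)^{\mathcal N/2}R(4)+s\int_1^{4/s}\theta^{-\mathcal N/2}F(s\theta)\,d\theta.$$

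The first term is Lipschitz in $s$ for the norm $\|\cdot\|_2$. By (3.2), the norm of $\theta^{-\mathcal N/2}$ from $\|\cdot\|_a$ to $\|\cdot\|_2$ is integrable on $(1,4)$ and bounded on $[2,4]$. Hence $\|R(s)-R(s')\|_2\lesssim|s-s'|^{1/2}$. The identity for $\dot R$ completes the proof. $\square$

The polynomial $p$ may be very large. The next proof uses only its degree.

**Theorem 3.2.** *Assume (3.5). If $\psi\in C^1(\mathbb R)$ is supported in $K_3$, $|\psi|\le h$ and $|\psi'|\le1$, then*

$$\Big|\mathbb E\int_\tau^{2\tau}\psi'(u(Z_s))\,ds\Big|\lesssim\sqrt{h\tau}.$$

*Proof.* The claim is trivial for $h\ge\tau$. Otherwise, choose $k\in[h/\tau,2h/\tau]$ with $1/k\in\mathbb N$, and put $\Psi(y)=\tau^{-1}\psi(\tau y)$. Then $|\Psi|\le k$ and $|\Psi'|\le1$. We must show that

$$\Big|\mathbb E\int_1^2\Psi'(U)\,ds\Big|\lesssim k^{1/2}. \tag{3.8}$$

We integrate by parts in $s$ where $\dot U$ is not small, and in $\xi$ elsewhere.

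*Step 1: splitting.* Let $\bar s$ be $s$ rounded down to a multiple of $k$, and put

$$y=\dot p(s)+\dot R(\bar s),\qquad q=\dot p(s)+e^{-k\mathcal N}\dot R(\bar s).$$

By (3.6) and the spectral theorem,

$$\|y-\dot U\|_0\lesssim k^{1/2},\qquad\|q-y\|_0\lesssim k^{1/4},\qquad\|q-\dot p\|_1\lesssim k^{-1/4},\qquad\|q-\dot p\|_\beta\lesssim1. \tag{3.9}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-c/4,c/4]$ and supported in $[-c/2,c/2]$. Put

$$b(y)=\frac{y}{\max\{y^2,c^2/64\}},\qquad a=(1-\chi(q))\,b(y).$$

Then

$$1=\chi(q)+a\dot U+e,\qquad e=(1-\chi(q))(1-yb(y))+a(y-\dot U).$$

The first term of $e$ is bounded by $1$ and vanishes unless $|q-y|\ge c/8$. By Chebyshev's inequality and (3.9), $\mathbb E|e|\lesssim k^{1/2}$. It remains to treat $a\dot U$ and $\chi(q)$.

*Step 2: the term $a\dot U$.* For fixed $\xi$,

$$\Big|\int_1^2a\,\partial_s\Psi(U)\,ds\Big|\le k\big(2\sup|a|+\operatorname{Var}a\big).$$

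Let $J(\xi)$ be the sum of the absolute initial values and the total variations on $[1,2]$ of the step functions $y-\dot p$ and $q-\dot p$. By (3.6), $\mathbb EJ\lesssim k^{-1/2}$. The absolute jumps of $a$ sum to $O(J)$. Between grid points,

$$|\dot a|\lesssim|\ddot p|\Big(\frac1{1+q^2}+\frac1{1+y^2}\Big)\lesssim\frac{|\ddot p|}{1+(|\dot p|-J)_+^2}.$$

Since $s^2\ddot p$ is a polynomial of degree at most $m$ in $\sqrt s$, the function $\dot p$ has at most $m+1$ intervals of monotonicity. On each of them, the last expression has integral at most $2J+\pi$. Thus $\operatorname{Var}a\lesssim1+J$, and this term contributes $O(k^{1/2})$ to (3.8).

*Step 3: a second derivative estimate.* Fix $s$, and put

$$\Gamma=|\nabla U|^2+k,\qquad M^2=|\mathcal NU|^2+2|D^2U|_{\rm HS}^2.$$

We claim that

$$\mathbb E\big[\mathbf 1_{M\ge c/2}\,M/\Gamma\big]\lesssim k^{-1/2}. \tag{3.10}$$

Let $\phi=U^\circ$. Then

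$$\phi'(0)=\nabla U\cdot\xi',\qquad \phi''(0)=D^2U\xi'\cdot\xi'-\xi\cdot\nabla U.$$

Conditionally on $\xi$, their second moments are $|\nabla U|^2$ and $M^2$. By hypercontractivity for quadratic polynomials, the conditional fourth moment of $\phi''(0)$ is at most $81M^4$. The Paley–Zygmund and Chebyshev inequalities show that

$$|\phi''(0)|\ge M/2\quad\text{and}\quad\phi'(0)^2\le288|\nabla U|^2$$

hold together with conditional probability at least $1/144-1/288$. By stationarity, the left side of (3.10) is therefore bounded by a constant times

$$\mathbb E\int_0^{2\pi}\mathbf 1_{|\phi''|\ge c/4}\frac{|\phi''|}{\phi'^2+k}\,d\theta.$$

An interval on which $\phi''$ has constant sign contributes at most $\pi k^{-1/2}$. We count the intervals needed.

Put $\varrho=(R^\circ)''$. Cut $[0,2\pi]$ into consecutive intervals, ending each one when $\varrho$ has moved by $c/16$ from its value at the left endpoint. Since $\beta>1/2$, the fractional Morrey inequality gives $(\operatorname{osc}_I\varrho)^2\lesssim[\varrho]^2_{H^\beta(I)}$. Hence there are at most $1+C\|\varrho\|^2_{H^\beta(\mathbb T)}$ intervals.

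On one of them, with left endpoint $\theta_0$,

$$\{|\phi''|\ge c/4\}\subset\{|(p^\circ)''+\varrho(\theta_0)|>c/8\}.$$

The set on the right has at most $4m+1$ components, because $p^\circ$ is a trigonometric polynomial of degree at most $m$. On each component $\phi''$ has constant sign. Finally, $\mathbb E\|\varrho\|^2_{H^\beta}\lesssim1$ by (3.3) and (3.6). This proves (3.10).

*Step 4: the term $\chi(q)$.* Let $E=\{|F|\ge c,\ |q|\le c/2\}$. On $E\cap\{M<c/2\}$, equation (3.7) gives $|\dot U|>3c/4$, so $|q-\dot U|>c/4$. By (3.9), this event has probability $O(k^{1/2})$. Together with $\Gamma\ge k$ and (3.10), this yields

$$\mathbb E\big[\mathbf 1_E(1+M)/\Gamma\big]\lesssim k^{-1/2}. \tag{3.11}$$

Write $\Psi'(U)=k\Psi'(U)/\Gamma+\nabla\Psi(U)\cdot\nabla U/\Gamma$. Gaussian integration by parts gives

$$\mathbb E[\Psi'(U)\chi]=\mathbb E\Big[\frac{k\Psi'(U)\chi}{\Gamma}+\Psi(U)\Big(\frac{\chi\,\mathcal NU}{\Gamma}+\frac{2\chi\,D^2U\nabla U\cdot\nabla U}{\Gamma^2}-\frac{\chi'\,\nabla q\cdot\nabla U}{\Gamma}\Big)\Big],$$

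where $\chi$ and $\chi'$ are evaluated at $q$. The integrand vanishes outside $E$. By (3.11), all terms except the last contribute $O(k^{1/2})$. The last is bounded by a constant times

$$k\,\|q-\dot p\|_1\big(\mathbb E[\mathbf 1_E/\Gamma]\big)^{1/2}+k^{1/2}\,\mathbb E\big[\mathbf 1_{|q|\le c/2}|\nabla\dot p|\big].$$

The first summand is $O(k^{1/2})$ by (3.9) and (3.11). A nonconstant trigonometric polynomial of degree at most $m$ takes each value at most $2m$ times. Therefore

$$\mathbb E\big[\mathbf 1_{|q|\le c/2}|\nabla\dot p|\big]\lesssim\mathbb E\int_0^{2\pi}\mathbf 1_{|q^\circ|\le c/2}|(\dot p^\circ)'|\,d\theta\le2m\,\mathbb E\big(c+2\max|(q-\dot p)^\circ|\big)\lesssim1,$$

where we used $H^\beta(\mathbb T)\subset L^\infty$, (3.3) and (3.9). This proves (3.8). $\square$

**Theorem 3.3.** *If $\varphi\in C^1(\mathbb R)$ is supported in $K_2$, then for all $x$ and $0<\tau\le t\le1$,*

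$$\Big|\mathbb E\int_0^\tau\varphi'(u(Z_s))\,ds\Big|\lesssim\|\varphi\|_{C^\beta}\,\tau^\gamma.$$

*Proof.* Let $\|\varphi\|_{C^\beta}=1$, put $e=\beta-\gamma$, and fix $m\ge2(1+e)/e$.

Suppose first that $\tau\le t^{1+e}/16$. Then (3.5) holds for $\tau$ and all smaller values. In $C^1$ we have

$$\varphi=\varphi_\rho+\sum_{h=2^{-j}\rho,\ j\ge0}(\varphi_{h/2}-\varphi_h).$$

The summand with index $h$ is supported in $K_3$, has size $O(h^\beta)$, and has derivative $O(h^{\beta-1})$. Apply Theorem 3.2 on the intervals $[2^{-i}\tau,2^{1-i}\tau]$, $i\ge1$. The required average is bounded by a constant times

$$\tau+\sum_hh^{\beta-1}\min\{\tau,\sqrt{h\tau}\}\lesssim\tau^\beta.$$

If $\tau\le t/2$, divide $[0,\tau]$ into $n=\lceil16\tau^{-e}\rceil$ equal parts. The remaining time at the start of each part is at least $\tau$. The Markov property and the first case give the bound $Cn(\tau/n)^\beta\lesssim\tau^\gamma$.

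For general $\tau\le t$, apply the second case to consecutive intervals of lengths $\tau/2,\tau/4,\dots$, and sum. $\square$

We now pass to nonlinear estimates by a dyadic argument of the kind used in regularization by noise [4, 5, 14]. For a Borel function $w$ and $\lambda\ge1$, let $[w]_\lambda$ be the least $N$ such that, for all $z=(t,x)$ and $0\le s\le t$,

$$|w(z)|\le Ne^{\lambda t},\qquad\mathbb E|w(Z_s)-w(z)|\le Ne^{\lambda t}\sqrt s.$$

**Lemma 3.4.** (a) *If $H$ is bounded and Borel, and $|\mathbb E\int_0^\tau H(Z_s)ds|\le e^{\lambda t}\tau^\gamma$ for all $z$ and $\tau\le t$, then $[\mathcal GH]_\lambda\lesssim\lambda^{1/2-\gamma}$. This applies in particular if $|H|\le e^{\lambda t}$.*

(b) *If $\varphi\in C^\beta$ is supported in $K_1$, then*

$$\big[\mathcal G\big(\varphi(u+w)-\varphi(u)\big)\big]_\lambda\lesssim\lambda^{1/2-\gamma}\|\varphi\|_{C^\beta}[w]_\lambda.$$

*If also $\varphi\in C^1$, the same bound holds for $\mathcal G(\varphi'(u)w)$. All constants are independent of $\lambda$.*

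*Proof.* (a) Put $I(t,\tau)=\int_0^\tau P_sH(t-s)ds$ and $\tau_j=2^{-j}\tau$. Then

$$I(t,\tau)=\sum_{j\ge1}P_{\tau_j}I(t-\tau_j,\tau_j).$$

Consequently,

$$\tau^{-1/2}|I(t,\tau)|+|\nabla I(t,\tau)|\lesssim e^{\lambda t}\sum_je^{-\lambda\tau_j}\tau_j^{\gamma-1/2}\lesssim e^{\lambda t}\lambda^{1/2-\gamma}.$$

For $w=\mathcal GH$ we have $w(t)=I(t,t)$ and $w(z)-\mathbb Ew(Z_s)=I(t,s)(x)$. The Gaussian Poincaré inequality gives $\mathbb E|w(Z_s)-\mathbb Ew(Z_s)|\le\sqrt{2s}\,\|\nabla w(t-s)\|_\infty$. These facts prove (a).

(b) Let $\|\varphi\|_{C^\beta}=1$. Truncating $w$ to $[-\rho/2,\rho/2]$ does not increase $[w]_\lambda$. It changes $\varphi(u+w)$ by at most $4|w|/\rho$, which is covered by (a). So assume $|w|\le\rho/2$.

For constants $a,b\in[-\rho/2,\rho/2]$, Theorem 3.3 and mollification give

$$\Big|\mathbb E\int_0^\tau\big(\varphi(u(Z_s)+a)-\varphi(u(Z_s)+b)\big)ds\Big|\lesssim\tau^\gamma|a-b|.$$

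Let $s_n$ be $s$ rounded down to a multiple of $2^{-n}\tau$, and put

$$I_n=\mathbb E\int_0^\tau\big(\varphi(u(Z_s)+w(Z_{s_n}))-\varphi(u(Z_s))\big)ds.$$

Then $|I_0|\lesssim\tau^\gamma e^{\lambda t}[w]_\lambda$. Conditioning at the start of each interval on which $s_{n+1}\ne s_n$, we obtain

$$|I_{n+1}-I_n|\lesssim2^n(2^{-n}\tau)^{\gamma+1/2}e^{\lambda t}[w]_\lambda.$$

These bounds are summable because $\gamma>1/2$. By Hölder continuity, $I_n$ converges to the same expression with $s$ in place of $s_n$. Now apply (a). For the last assertion, replace $w$ by $\theta w$, divide by $\theta$, and let $\theta\to0$. $\square$

Call a bounded Borel function $V$ *admissible* if $|V-g_h'(u)|\le L+1$ for some $0<h\le\rho$. We fix $\lambda$ so large that, for all admissible $V$, each of

$$\mathcal G(Vw),\qquad\mathcal G\big(\ell(u+w)-\ell(u)\big),\qquad\mathcal G\big(g(u+w)-g(u)\big) \tag{3.12}$$

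has norm at most $\frac18[w]_\lambda$, and likewise with $\ell_h,g_h$ in place of $\ell,g$. From now on, constants may depend on $\lambda$.

For admissible $V$, put $A_s=\int_0^sV(Z_{s'})ds'$. The bounded functions $m_\pm(z)=\mathbb Ee^{\pm4A_t}$ satisfy $m_\pm=1\pm4\mathcal G(Vm_\pm)$. Their norms are finite by Lemma 3.4(a), so $[m_\pm]_\lambda\le2$. Moreover, $m_+m_-\ge1$ by the Cauchy–Schwarz inequality, and $m_+(z)=\mathbb E[e^{4A_s}m_+(Z_s)]$. Thus

$$\mathbb Ee^{4A_s}\le4e^{2\lambda},\qquad0\le s\le t. \tag{3.13}$$

**Theorem 3.5.** *Let $\alpha>1/2$. Problem (2.1) has a unique mild solution $u$. If $v$ and $e$ are bounded Borel functions and $v=P_tu_0+\mathcal G(f(v)+e)$, then*

$$[v-u]_\lambda\le C\|e\|_\infty. \tag{3.14}$$

*If $\tilde u$ is the solution with datum $\tilde u_0$, $\|\tilde u_0\|_\infty\le r$, then*

$$|u(t,x)-\tilde u(t,x)|^2\le C\,P_t|u_0-\tilde u_0|^2(x). \tag{3.15}$$

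*The constant depends only on $f,\alpha,r$.*

*Proof.* Let $u$ be any mild solution. The function $w=v-u$ equals $\mathcal G(f(u+w)-f(u)+e)$, so its norm is finite. By (3.12), $[w]_\lambda\le\frac14[w]_\lambda+C\|e\|_\infty$. This proves (3.14) and uniqueness.

Let $u^h$ be the solution for the smooth nonlinearity $f_h$. The same argument gives $[u^{h'}-u^h]_\lambda\lesssim\|f_{h'}-f_h\|_\infty$. Hence $u^h$ converges uniformly to a mild solution as $h\to0$.

Finally, let $u^{h,\theta}$ be the solution for $f_h$ with datum $u_0+\theta(\tilde u_0-u_0)$, $0\le\theta\le1$. By the Feynman–Kac formula,

$$\partial_\theta u^{h,\theta}(z)=\mathbb E\big[e^{A_t}(\tilde u_0-u_0)(X_t)\big],\qquad V=f_h'(u^{h,\theta}).$$

This potential is admissible relative to $u^{h,\theta}$. Apply the Cauchy–Schwarz inequality and (3.13), integrate in $\theta$, and let $h\to0$. $\square$

Stability does not yet give an efficient algorithm. Sampling errors have no regularity, and $g$ can amplify an error $\delta$ to $\delta^\alpha$. We therefore use Newton's method with smoothing, in the spirit of [15], so that $g$ enters only $O(\log\log(1/\varepsilon))$ successive stages. Put $\kappa=(2\alpha-1)/32$.

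**Lemma 3.6.** *There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $v,w$ be Borel functions with $[w]_\lambda\le\delta$ and $|v-u-w|\le\delta^4$. Put*

$$h=\delta^{1/4},\qquad V=g_h'(v),\qquad H=g(v)-v\,g_h'(v).$$

*Then $V$ is admissible, and the bounded solution of*

$$v^+=P_tu_0+\mathcal G\big(\ell(v^+)+Vv^++H\big) \tag{3.16}$$

*satisfies $[v^+-u]_\lambda\le\delta^{1+\kappa}$.*

*Proof.* Equation (3.16) is Lipschitz in $v^+$, so it has a unique bounded solution. We have $|v-u|\lesssim\delta$ and $|g_h''|\lesssim\delta^{-1/2}$. Thus $|V-g_h'(u)|\lesssim\delta^{1/2}$, and $V$ is admissible for small $\delta_0$.

The function $w^+=v^+-u$ satisfies

$$w^+=\mathcal G\big(\ell(u+w^+)-\ell(u)+Vw^++e\big),\qquad e=g(v)-g(u)-V(v-u).$$

Using $|g(v)-g(u+w)|\lesssim\delta^{4\alpha}$ and Taylor's formula for $g_h$, we find

$$e=(g-g_h)(u+w)-(g-g_h)(u)+O(\delta^{3/2}).$$

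Since $\|g-g_h\|_{C^\beta}\lesssim h^{\alpha-\beta}=\delta^{2\kappa}$, Lemma 3.4 and (3.12) give

$$[w^+]_\lambda\le\tfrac14[w^+]_\lambda+C\delta^{1+2\kappa}.$$

The claim follows after decreasing $\delta_0$. $\square$

A *circuit of cost $N$* is a list of at most $N$ functions on $[0,1]\times\mathbb R^d$, all bounded by $N$ in absolute value. Each member is one of the following:

- a constant, or $\theta t$ with $\theta\in[0,1]$, or $u_0(x+\sqrt t\,\zeta)$ with $\zeta\in\mathbb R^d$;
- the sum or product of two earlier members, or the positive part of an earlier member.

We identify a circuit with its last member. In a *random circuit*, the parameters $\theta,\zeta$ are random. A substitution $(t,x)\mapsto(\theta t,x+\sqrt t\,\zeta)$ preserves the class of circuits of cost $N$. We write $\|\cdot\|_{\mathbb P}$ for the $L^2$ norm of a random variable.

**Theorem 3.7.** *Let $\alpha>1/2$. There are an absolute constant $A$ and a constant $C=C(f,\alpha,r)$ such that for every $d$ and $\varepsilon\in(0,1)$ there is a random circuit $\mathcal C$ of cost $C\varepsilon^{-A/(2\alpha-1)}$ with*

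$$\sup_z\|\mathcal C(z)-u(z)\|_{\mathbb P}\le\varepsilon.$$

*Its operations and constants depend only on $f,\alpha,r,\varepsilon$, and the law of its parameters does not depend on $u_0$. Given these constants, a sample of $\mathcal C(z)$ requires at most $Cd\,\varepsilon^{-A/(2\alpha-1)}$ arithmetic operations, comparisons, square roots, scalar uniform or Gaussian samples, and evaluations of $u_0$.*

*Proof.* Call a random circuit *$\delta$-accurate* if there is a deterministic $w$ with

$$[w]_\lambda\le\delta,\qquad \sup_z\|\mathcal C(z)-u(z)-w(z)\|_{\mathbb P}\le\delta^4.$$

We show that, for $\delta\le\delta_0$, a $\delta$-accurate circuit of cost $N$ yields a $\delta^{1+\kappa}$-accurate circuit of cost $\delta^{-A_1}N$, where $A_1$ is absolute. We decrease $\delta_0$ whenever necessary. Exponents written $O(1)$ are then absolute.

The function $v=\mathbb E\,\mathcal C$ satisfies the assumptions of Lemma 3.6. Take $V,H,v^+$ from that lemma. It suffices to approximate $v^+$ within $\delta^8$. Put

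$$n=\Big\lceil\frac{10\log(1/\delta)}{\log(4/3)}\Big\rceil,\qquad\eta=2^{-n}\le\delta.$$

*Step 1: sampling the coefficients.* The functions $g_h'(y)$ and $g(y)-yg_h'(y)$ are supported in $K_1$ and have $C^{1/2}$ norms at most $1/\delta$. Apply their piecewise linear interpolants, with $\eta^{-O(1)}$ knots, to the average of $\eta^{-O(1)}$ independent copies of $\mathcal C$. This gives random circuits $\hat V,\hat H$ of cost $\eta^{-O(1)}N$, with values bounded by $1/\delta$, such that

$$\|\hat V(z)-V(z)\|_{\mathbb P}+\|\hat H(z)-H(z)\|_{\mathbb P}\le\eta^3.$$

Let $S$ be uniform on $[0,t]$ and independent of $B$. The Feynman–Kac formula for (3.16) reads

$$v^+(z)=\mathbb E\big[a^*+b^*\ell(v^+(Z_S))\big],\qquad b^*=te^{A_S},\quad a^*=e^{A_t}u_0(X_t)+b^*H(Z_S).$$

For $s\in\{S,t\}$, put

$$\hat A_s=\frac sM\sum_{i=1}^M\hat V_i(Z_{\vartheta_is}),\qquad M=\eta^{-8},$$

with independent copies $\hat V_i$ and independent uniform variables $\vartheta_i\in[0,1]$. Then $\|\hat A_s-A_s\|_{\mathbb P}\le2\eta^3$.

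Choose a piecewise linear $\mathfrak e:\mathbb R\to[0,1/\eta]$, with $\eta^{-O(1)}$ knots, uniformly within $\eta$ of $\min\{e^y,1/\eta\}$. The latter function is $\eta^{-1}$-Lipschitz and differs from $e^y$ by at most $\eta e^{2y}$. By (3.13), $\|\mathfrak e(\hat A_s)-e^{A_s}\|_{\mathbb P}\lesssim\eta$. Hence

$$b=t\,\mathfrak e(\hat A_S),\qquad a=\mathfrak e(\hat A_t)u_0(X_t)+b\hat H(Z_S)$$

satisfy

$$\|b-b^*\|_{\mathbb P}\lesssim\eta,\qquad\|a-a^*\|_{\mathbb P}\lesssim\eta/\delta,\qquad\|b\|_{\mathbb P}\lesssim1,\qquad\|a\|_{\mathbb P}\lesssim1/\delta.$$

We call $(a,b,Z_S)$ a *draw*. By Brownian scaling, we may realize $Z_{\vartheta t}$ as $((1-\vartheta)t,x+\sqrt{2t}\,B_\vartheta)$. Thus $a$ and $b$ are random circuits of cost $\eta^{-O(1)}N$, and $z\mapsto Z_S$ is a permitted substitution.

For $\Lambda\ge1$, estimate (3.13) gives $\|be^{-\Lambda S}\|_{\mathbb P}\lesssim\Lambda^{-1/2}+\eta$. We fix $\Lambda$, and then decrease $\delta_0$, so that

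$$L\|be^{-\Lambda S}\|_{\mathbb P}\le1/10. \tag{3.17}$$

*Step 2: the Lipschitz term.* We use the multilevel Picard construction of [8] with these weights. Let $\hat\ell$ be a bounded piecewise linear interpolant of $\ell$ with uniform error at most $\eta$ and $\eta^{-O(1)}$ knots. It is $L$-Lipschitz. Put $\mathcal V_0=0$ and

$$\mathcal V_j=\operatorname{Av}_{4^j}\big[a+b\hat\ell(0)\big]+\sum_{i=1}^{j-1}\operatorname{Av}_{4^{j-i}}\Big[b\big(\hat\ell(\mathcal V_i(Z_S))-\hat\ell(\mathcal V_{i-1}(Z_S))\big)\Big].$$

Here $\operatorname{Av}_M$ averages $M$ independent copies, and the inner circuits are independent of the draw. Telescoping gives $\mathbb E\mathcal V_j=\mathbb E[a+b\hat\ell(\mathcal V_{j-1}(Z_S))]$.

Let $e_j=\sup_ze^{-\Lambda t}\|\mathcal V_j(z)-v^+(z)\|_{\mathbb P}$. Then $e_0\lesssim1$. Estimating the bias and the standard deviation by (3.17), we obtain

$$e_j\le\frac C\delta(\eta+2^{-j})+\frac{e_{j-1}}{10}+\frac1{10}\sum_{i=1}^{j-1}2^{i-j}(e_i+e_{i-1}).$$

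For $j\le n$ this implies

$$2^je_j\le \frac C\delta+\frac12\sum_{i<j}2^ie_i.$$

By induction, $e_n\le C\delta^{-1}(3/4)^n\le C\delta^9$. Hence $\mathcal V_n$ is $\delta^{1+\kappa}$-accurate.

The number $c_j$ of draws in $\mathcal V_j$ satisfies $c_0=0$ and

$$c_j\le4^j+\sum_{i=1}^{j-1}4^{j-i}(1+c_i+c_{i-1}),$$

so $c_j\le20^j$. Copies of $\mathcal C$ enter only through averages followed by bounded piecewise linear functions, and $\hat\ell$ is bounded. Thus both the number and the magnitude of the members of $\mathcal V_n$ are at most $\eta^{-O(1)}N\le\delta^{-A_1}N$.

*Step 3: iteration.* By (3.14), there is $h_0$ with $[u^{h_0}-u]_\lambda\le\delta_0$. Apply Step 2 with $f_{h_0}$ in place of $\ell$, with $a=u_0(X_t)$ and $b=t$, and with sufficiently large fixed $\Lambda$ and $n$. This gives a $\delta_0$-accurate circuit of cost $C$.

Put $\delta_{j+1}=\delta_j^{1+\kappa}$. We obtain $\delta_j$-accurate circuits of cost

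$$C\prod_{i<j}\delta_i^{-A_1}\le C\delta_j^{-A_1/\kappa}.$$

Stop at the first $j$ with $(e^\lambda+1)\delta_j\le\varepsilon$. Then $\delta_j\gtrsim\varepsilon^2$, so the cost is $N\lesssim\varepsilon^{-2A_1/\kappa}$. Sorting the sampled times, generating the Brownian increments and forming the evaluation points take $O(dN^2)$ operations. Enlarging $A$ accordingly completes the proof. $\square$

As in [7], we obtain a network by fixing one realization of the random approximation.

**Theorem 3.8.** *Let $\alpha>1/2$. There are an absolute constant $A$ and a constant $C=C(f,\alpha,r)$ with the following property. Let $d\ge1$, let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, and put $\nu=dt\otimes\mu$ on $[0,1]\times\mathbb R^d$. Let $v_0\in W^{N_0}$ be independent of $t$, with $\|v_0\|_\infty\le r$. Then for every $\varepsilon\in(0,1)$ there is $v\in W^N$ such that*

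$$N\le C(N_0+\log2d)\,\varepsilon^{-A/(2\alpha-1)},$$

$$\|v-u\|_{L^2(\nu)}\le\varepsilon+C\Big(\int P_t|u_0-v_0|^2\,d\nu\Big)^{1/2}.$$

*Proof.* By (3.15), we may assume $u_0=v_0$. It suffices to obtain an error $O(\varepsilon)$.

We first approximate the square root. For $t\in[0,1]$, put

$$y_0=1,\qquad y_{j+1}=y_j(3-ty_j^2)/2,\qquad \pi_j(t)=ty_j.$$

For $0<t<1$, the numbers $z_j=\sqrt t\,y_j$ lie in $(0,1)$. At each step, $z_j/(1-z_j)$ is multiplied by $(3-z_j^2)/(2-z_j-z_j^2)\ge3/2$. Therefore

$$0\le\pi_j(t)\le\sqrt t,\qquad\sqrt t-\pi_j(t)\le(2/3)^j. \tag{3.18}$$

Computing $\pi_j$ takes $O(j)$ products.

By (3.1) and the mild formulation,

$$|u(t,x)-u(t',x)|\lesssim\big(d(t-t')/t'\big)^{1/2},\qquad 0<t'\le t.$$

Choose $j=O(\log(2d/\varepsilon))$ so that $\tilde t=\pi_j(t)^2$ satisfies $t-\tilde t\le\varepsilon^4/(2d)$. Treating $t<\varepsilon^2$ separately, we get $\|u(\tilde t,x)-u(t,x)\|_{L^2(\nu)}\lesssim\varepsilon$.

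By Theorem 3.7 and Fubini's theorem, some realization of $\mathcal C$ satisfies

$$\|\mathcal C(\tilde t,x)-u(\tilde t,x)\|_{L^2(\nu)}\le\varepsilon.$$

Denote its cost by $M$; we may assume $M\ge2/\varepsilon$. Each occurrence of the datum now has the form $v_0(x+\pi_j(t)\zeta)$.

Replace every positive part $y_+$ by $y/2+M\pi_i(y^2/4M^2)$. By (3.18), the error is at most $M(2/3)^i$ for $|y|\le2M$. As long as the accumulated error is at most $1$, each operation amplifies it by at most $2M+1$. Thus $i=O(M^2)$ makes the total error at most $\varepsilon$. The resulting function is built from affine maps, at most $M$ copies of $v_0$, and $O(M^3+j)$ products.

Finally, choose $y_*$ with $\sigma''(y_*)\ne0$. Locally uniformly in $y$,

$$\frac{\sigma(y_*+\theta y)+\sigma(y_*-\theta y)-2\sigma(y_*)}{\theta^2\sigma''(y_*)}\to y^2\qquad(\theta\to0).$$

By polarization, four units approximate a product arbitrarily well on any compact set. Replacing all products in this way gives a network with $MN_0+O(M^3+j)$ units. Its additional error on $[0,1]\times\operatorname{supp}\mu$ is arbitrarily small. $\square$

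*Remark.* If $f$ is odd, mild solutions of the homogeneous Dirichlet problem in $(0,1)^d$ extend by odd reflection to mild solutions of (2.1). Theorems 3.5, 3.7 and 3.8 therefore apply to that problem, with $u_0$ understood as the extended datum.

It remains to show that the exponent $1/2$ cannot be lowered. The counting part of the next proof uses the VC-dimension, as in [18].

**Theorem 3.9.** *Let $0<\alpha<1/2$, $b=(1-2\alpha)/65$, $\sigma=\tanh$, and*

$$f(s)=1+\operatorname{sgn}(s-1)|s-1|^\alpha.$$

*Then $f$ satisfies (2.2) and (2.3), and there is a periodic function $u_*\in C^2(\mathbb R)$ with the following property. For every $d\ge2$ and $0<\varepsilon<\varepsilon_0(d,\alpha)$ there is $u_0\in C_b(\mathbb R^d)$ with*

$$\|u_0-u_*(x_1)\|_\infty\le\exp(-\varepsilon^{-b})$$

*such that, if $u$ is any mild solution with this datum and $v\in W^N$ satisfies $\|v-u\|_{L^2([0,1]^{1+d})}\le\varepsilon$, then $N\ge\varepsilon^{-b(d-1)}$.*

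*Proof.* The function $f$ is increasing and has sublinear growth. Its only zero is $0$, and it is smooth near that point. Its primitive is strictly convex and coercive. Hence $u_*''+f(u_*)=0$ has an even periodic solution with maximum $u_*(0)=1$. This solution decreases on the following half-period, and $u_*''\ge u_*''(0)=-1$.

Put $B=5/(1-2\alpha)$ and $n=\lfloor\varepsilon^{-1/(2B)}\rfloor$. Throughout, $n$ is large and $0\le t\le n^{-4}$.

*Step 1: barriers.* Let $c_0=\alpha/32$, and define $a(t)$ and $k(t)$ by

$$a'=c_0^2a^{2\alpha},\qquad a(0)=e^{-n},\qquad k=c_0a^{\alpha-1/2}.$$

Then $a'=k^2a$ and $a^{1-2\alpha}=(1-2\alpha)c_0^2(t+t_0)$, where $t_0\asymp e^{-(1-2\alpha)n}$. Put

$$\varrho(t,y)=\begin{cases}|y|,&|y|\ge\sqrt a,\\ (y^2+a)/(2\sqrt a),&|y|\le\sqrt a,\end{cases}\qquad W=a(1-k\varrho)_+^2.$$

The function $W$ is supported in $|y|\le1/k\lesssim n^{-2}$. We extend it with the period of $u_*$ and compute on the period centred at $0$. It is $C^1$, with bounded $W_{yy}$.

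Since $\varrho_t\ge0$ and $|k'|/k\le a'/(2a)$, we have $W_t\le2a'$. For $\sqrt a<|y|<1/k$, we have $W_{yy}=2a'$. For $|y|<\sqrt a$, we have $-W_{yy}\le2k\sqrt a=2c_0a^\alpha$. Thus

$$W_t-W_{yy}\le4c_0a^\alpha\mathbf 1_{|y|\le\sqrt a}\quad\text{a.e.}$$

On $|y|\le\sqrt a$ we have $a/4\le W\le a$ and $0\le1-u_*\le a/2$. Therefore, on that set,

$$|f(u_*\pm W)-f(u_*)|\ge\alpha(2a)^{\alpha-1}a/4\ge4c_0a^\alpha.$$

As $f$ is increasing, $u_+=u_*+W$ is a subsolution and $u_-=u_*-W$ is a supersolution.

*Step 2: local comparison.* We claim that

$$\int_{\rm period}|u_\pm-1|^{\alpha-1}dy\lesssim a^{\alpha-1/2}\asymp(t+t_0)^{-1/2}. \tag{3.19}$$

For $u_-$, this follows from $1-u_-\gtrsim y^2+a$. The function $u_+$ equals $1$ at two points $\pm y_0$, with $\sqrt{a/2}\le y_0\le1/k$. Since $W$ is nonincreasing in $|y|$,

$$|u_+(y)-1|\ge|u_*(y)-u_*(y_0)|\gtrsim|y^2-y_0^2|.$$

As $0<\alpha<1/2$, we have $\int_{\mathbb R}|y^2-y_0^2|^{\alpha-1}dy=Cy_0^{2\alpha-1}$. This proves (3.19).

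Write $x=(x_1,x')$ and regard $u_\pm$ as functions of $(t,x_1)$. Let $u$ be any mild solution, and let $D$ be either $(u_+-u)_+$ or $(u-u_-)_+$. We have $|f(s)-f(s')|\lesssim|s-1|^{\alpha-1}|s-s'|$ for $s\ne1$. Together with the monotonicity of $f$, this gives

$$D\le P_tD(0)+C\,\mathcal G\big(|u_\pm-1|^{\alpha-1}D\big).$$

Let $\bar D=\sup_{x_1}D$, and let $P'$ be the heat semigroup in $x'$. Fix $(t_1,x')$ and put $m(t)=P'_{t_1-t}\bar D(t)(x')$ for $t\le t_1$. The periodized one-dimensional heat kernel is $O(t^{-1/2})$. So (3.19) yields

$$m(t)\le m(0)+C\int_0^t(t-s)^{-1/2}(s+t_0)^{-1/2}m(s)\,ds.$$

Choose $K$ with $C\int_0^1(1-s)^{-1/2}s^{K-1/2}ds\le1/2$. Taking the supremum of $m(t)(1+t/t_0)^{-K}$, we obtain $m(t)\le2(1+t/t_0)^Km(0)$. Consequently,

$$\bar D(t_1,x')\le e^{Cn}P'_{t_1}\bar D(0)(x'). \tag{3.20}$$

*Step 3: amplification of sign patterns.* Divide $[0,1]^{d-1}$ into $J=n^{d-1}$ equal cubes $Q_j$. Take smooth functions $0\le\zeta_j\le1$, supported in the interior of $Q_j$ and equal to $1$ on the concentric cube $\frac12Q_j$. For $\omega\in\{-1,1\}^J$, put

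$$u_0^\omega(x)=u_*(x_1)+e^{-n}\sum_j\omega_j\zeta_j(x').$$

These data satisfy the required closeness condition.

Let $u^\omega$ be any corresponding mild solution, and use the barrier with sign $\omega_j$. Then $\bar D(0)\le2$, and $\bar D(0)$ vanishes on $\frac12Q_j$. For $x'\in\frac14Q_j$, estimate (3.20) and the Gaussian tail bound give $\bar D\le4d\,e^{Cn-n^2/256}$. Also, $a(t)\ge n^{-B}$ for $t\ge n^{-4}/2$. Hence

$$\omega_j(u^\omega-u_*)\ge\tfrac18n^{-B}\quad\text{on }E_j=[\tfrac12n^{-4},n^{-4}]\times[0,n^{-B}]\times\tfrac14Q_j. \tag{3.21}$$

*Step 4: counting.* Suppose the theorem fails. Then there is $N<\varepsilon^{-b(d-1)}$ such that every $\omega$ admits a mild solution $u^\omega$ and a network $v^\omega\in W^N$ within $\varepsilon\le n^{-2B}$ of it.

Call a point of $E_j$ bad if $\omega_j(v^\omega-u_*)\le0$ there. By (3.21) and Chebyshev's inequality, bad points occupy at most a fraction $C_dn^{4+3B}\varepsilon^2\le C_dn^{4-B}$ of $\bigcup_jE_j$. Since $B>5$, this is less than $1/20$ for large $n$.

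The sets $E_j$ are translates of one another. Averaging over $\omega$ and over corresponding points of these sets, we find points $z_j\in E_j$, all with the same coordinate $x_1$, such that at least half of the $\omega$ have at most $J/10$ bad points among them. The common value $u_*(x_1)$ can be absorbed in the output bias.

A Hamming ball of radius $J/10$ has at most $2^{J/2}$ elements. Hence the functions $\mathbf 1_{v>0}$, $v\in W^N$, produce at least $2^{J/2-1}$ patterns on the points $z_j$. By the Sauer–Shelah lemma, their VC-dimension is at least $c'J$, with $c'>0$ absolute.

A feedforward network with $p$ parameters, $N$ logistic or tanh units and a threshold output has VC-dimension $O(p^2(N+1)^2)$; see [12] and [2, Theorem 8.13]. Therefore

$$N+d+2\gtrsim n^{(d-1)/6}.$$

Since $b=1/(13B)<1/(12B)$, this contradicts $N<\varepsilon^{-b(d-1)}$ for small $\varepsilon$. $\square$

*Remark.* Let $\mu$ be Lebesgue measure on $[0,1]^d$. Smoothed step functions of $x_1$ approximate the data in Theorem 3.9 within $O(\varepsilon^2)$, in the norm used in Theorem 3.8. They are uniformly bounded tanh networks with $\varepsilon^{-O(1)}$ units. Thus, for this $f$, the conclusion of Theorem 3.8 fails for every exponent independent of $d$, even if $C$ may depend on $d$. The endpoint $\alpha=1/2$, general bounded domains, and the training of networks by residual minimization are not treated here.

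## References

[1] J. Ackermann, A. Jentzen, B. Kuckuck and J. L. Padgett, Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. *Preprint* arXiv:2406.10876.

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge, 1999.

[3] C. Beck, F. Hornung, M. Hutzenthaler, A. Jentzen and T. Kruse, Overcoming the curse of dimensionality in the numerical approximation of Allen–Cahn partial differential equations via truncated full-history recursive multilevel Picard approximations. *J. Numer. Math.* **28** (2020), 197–222; arXiv:1907.06729.

[4] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** (2016), 2323–2366.

[5] A. M. Davie, Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.* (2007), Art. ID rnm124.

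[6] H. Fujita and S. Watanabe, On the uniqueness and non-uniqueness of solutions of initial value problems for some quasi-linear parabolic equations. *Comm. Pure Appl. Math.* **21** (1968), 631–652.

[7] M. Hutzenthaler, A. Jentzen, T. Kruse and T. A. Nguyen, A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. *Partial Differ. Equ. Appl.* **1** (2020), Paper no. 10.

[8] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A* **476** (2020), 20190630.

[9] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge, 1997.

[10] D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* **20** (2011), 389–412.

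[11] O. V. Kapustyan, I. I. Korol, O. N. Nesterenko and V. O. Skrynyk, Deep neural network approach for parabolic PDEs with nonsmooth interaction functions. *Mem. Differ. Equ. Math. Phys.* **97** (2026), 71–80.

[12] M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* **54** (1997), 169–176.

[13] R. Laister, J. C. Robinson and M. Sierżęga, A necessary and sufficient condition for uniqueness of the trivial solution in semilinear parabolic equations. *J. Differential Equations* **262** (2017), 4979–4987.

[14] K. Lê, A stochastic sewing lemma and applications. *Electron. J. Probab.* **25** (2020), Paper no. 38.

[15] J. Moser, A new technique for the construction of solutions of nonlinear differential equations. *Proc. Nat. Acad. Sci. U.S.A.* **47** (1961), 1824–1831.

[16] I. Mukhammadiev and D. Salimova, Residual neural networks overcome the curse of dimensionality for semilinear heat equations. *Preprint* arXiv:2609.03626.

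[17] J. Sirignano and K. Spiliopoulos, DGM: a deep learning algorithm for solving partial differential equations. *J. Comput. Phys.* **375** (2018), 1339–1364.

[18] D. Yarotsky, Error bounds for approximations with deep ReLU networks. *Neural Networks* **94** (2017), 103–114.
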